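# Stability of the Markov property in undirected graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Undirected graphical models are commonly selected and checked through their conditional independence restrictions, which can only be verified approximately. For a chordal graph this is justified, since a distribution with small conditional mutual informations is close to the model. Here we show that the implication fails, uniformly in the state spaces, for every other graph. On any non-chordal graph with a large number $k$ of states per variable, there is a strictly positive distribution whose conditional mutual information across every separator is at most $\exp(-\exp(k^{1/70}))$, while its total variation distance from every Markov distribution exceeds an absolute constant. A doubly exponentially small tolerance is also shown to be sufficient. For binary variables, and on the square lattice with four states, the corresponding bounds are triply exponential. As a consequence, checking a non-chordal model by conditional independence tests can require doubly exponentially many observations, although a direct test needs only polynomially many.

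## 1 Introduction

An undirected graphical model is defined by the conditional independence restrictions that correspond to the separators of its graph (Lauritzen, 1996). Constraint-based methods learn or validate a graph by examining these restrictions one at a time. With finite data they can establish only that each restriction nearly holds. It is therefore a basic question whether a distribution that nearly satisfies all the restrictions is near one that satisfies them exactly.

For chordal graphs the answer is affirmative, because the Kullback–Leibler divergence to the model is a sum of conditional mutual informations. This fact underlies the PAC guarantees for junction trees of Narasimhan and Bilmes (2004) and Chechetka and Guestrin (2007). For general graphs, Abbeel et al. (2006) obtained error bounds under misspecification, assuming a uniform lower bound on the conditional probabilities. To our knowledge, the question without such an assumption has not been answered for any non-chordal graph.

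The known negative results concern different implications. Moussouris (1974) gave a Markov distribution that does not factorize, and there are Markov distributions that are not even limits of factorizing ones (Geiger et al., 2006). These examples belong to the Markov model itself. Kenig (2023) showed that the approximate independencies used to construct an undirected graph need not yield approximate independence across its separators, whereas we assume the latter for every separator. Kaced and Romashchenko (2013) found information inequalities that hold under exact but not approximate independence. The closest analogue of our question is the robustness of quantum Markov chains (Ibinson et al., 2008), where the obstruction is non-classical.

Here we answer the question for all graphs. A guarantee that is independent of the state spaces exists if and only if the graph is chordal. For every other fixed graph, the tolerance needed to ensure a small fixed total variation distance is
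$$\exp\big(-\exp(k^{\Theta(1)})\big),$$
where $k$ is the number of states per variable.

The doubly exponential scale comes from repeated squaring, a familiar device in the theory of Łojasiewicz inequalities (Kollár, 1999). The difficulty is that an approximating distribution may alter a constant fraction of the mass, and thereby cut any particular chain of squarings. We construct chains that cannot all be cut, using redundancy in the spirit of von Neumann (1956) and random linear maps to conceal the stages of each chain.

Section 2 contains the definitions and the chordal case. In Section 3 we derive a tolerance that suffices for every graph. Section 4 gives the construction on the four-cycle, and Section 5 transfers it to other graphs. Consequences for testing and estimation follow in Section 6, and the last section lists some remaining questions.

## 2 Approximate Markov properties

Let $G$ be an undirected graph on a set $V$ of $d$ nodes, each carrying a variable with finitely many states. A joint outcome is a *cell*, and a *table* is a non-negative function on the cells. Logarithms are natural.

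A *separation* is a partition $(A,S,B)$ of $V$ such that $A$ and $B$ are non-empty and no edge joins them. A table $R$ is *Markov* if, for every separation and every context $x_S$, the matrix $R(\cdot,x_S,\cdot)$ has rank at most one, that is,
$$R(x_A,x_S,x_B)\,R(x'_A,x_S,x'_B)=R(x_A,x_S,x'_B)\,R(x'_A,x_S,x_B). \tag{1}$$
For distributions this is the global Markov property, since any two sets separated by $S$ can be enlarged to the two sides of a separation. Zeros are allowed.

**Definition 1.** *Defect and distance.* For a distribution $P$, let
$$\eta_G(P)=\max_{(A,S,B)} I(X_A;X_B\mid X_S),\qquad \delta_G(P)=\min_Q \tfrac12\|P-Q\|_1,$$
where the maximum is over separations, and is zero if there are none, and the minimum is over Markov distributions.

**Definition 2.** *Tolerance.* The tolerance $t_G(k,\delta)$ is the infimum of $\eta_G(P)$ over distributions with $k$ states per variable and $\delta_G(P)\ge\delta$. The graph is *stable* if $\inf_k t_G(k,\delta)>0$ for every $\delta>0$.

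The maximum likelihood projection for a single separation is $TP=P_{A\cup S}P_{B\cup S}/P_S$, and $D_{KL}(P\|TP)=I(X_A;X_B\mid X_S)$. Pinsker's inequality gives
$$\|P-TP\|_1\le\sqrt{2\eta_G(P)}. \tag{2}$$
Each restriction can thus be imposed by a small change. Stability asks whether they can be imposed together. The following result is well known.

**Theorem 1.** *If $G$ is chordal, then $\delta_G(P)\le\sqrt{(d-1)\eta_G(P)/2}$.*

*Proof.* Order the nodes so that the earlier neighbors $\mathrm{pa}(v)$ of each node form a clique. Then $\mathrm{pa}(v)$ separates $v$ from the other earlier nodes. The distribution $Q=\prod_vP(x_v\mid x_{\mathrm{pa}(v)})$ factorizes over cliques and is therefore Markov. By the chain rule, $D_{KL}(P\|Q)$ is a sum of $d-1$ conditional mutual informations, each at most $\eta_G(P)$. Pinsker's inequality completes the proof. ∎

## 3 A sufficient tolerance from the log-linear parameterization

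On positive cells, independence in a single context is a linear restriction on the logarithms of the probabilities; see Nyman et al. (2014, Theorem 1). We find a set of cells on which these linear restrictions are the only ones, and then solve them. Bounds of a similar shape are available for general polynomial systems (Solernó, 1991), but a direct proof is short.

**Theorem 2.** *For every graph and every distribution on $N$ cells,*
$$\delta_G(P)\le 4^{N+1}\,\big(2\eta_G(P)\big)^{3^{-N-2}}.$$

*Proof.* Write $\eta=\eta_G(P)$, $\tau_0=(2\eta)^{3^{-N-2}}$ and $\tau_{j+1}=\tau_j^3$. We may assume $0<\tau_0<4^{-N-1}$. One of the intervals $(\tau_{j+1},\tau_j]$, $0\le j\le N$, contains no cell probability. Let $\tau$ be its right endpoint and let $\Omega=\{x:P(x)>\tau\}$. Cells outside $\Omega$ have probability at most $\tau^3$. By (2), the two sides of each equation (1), evaluated at $P$, differ by at most $\sqrt{2\eta}\le\tau_{N+1}\le\tau^3$.

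If both cells on one side of (1) lie in $\Omega$, the other side exceeds $\tau^2-\tau^3>\tau^3$, so its cells also lie in $\Omega$. Hence each equation either has all four cells in $\Omega$, or has a cell outside $\Omega$ on each side.

For an equation of the first kind, the logarithms of the two sides differ by at most $\tau^3/\tau^2=\tau$. The non-trivial equations of this kind form a homogeneous linear system whose rows have four non-zero entries, each $\pm1$. Choose a maximal independent set of rows and an invertible square submatrix of the same rank. By Cramer's rule and Hadamard's inequality, the entries of its inverse have absolute value at most $2^N$. There is consequently a vector $u$, with $\|u\|_\infty\le N2^N\tau\le4^N\tau$, such that $\log P-u$ solves the system on $\Omega$.

The table $R=Pe^{-u}\mathbf 1_\Omega$ satisfies the equations of both kinds, and
$$\|R-P\|_1\le2\cdot4^N\tau+N\tau^3\le4^{N+1}\tau_0.$$
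Normalizing $R$ at most doubles this distance. ∎

## 4 An approximately Markov distribution on the four-cycle

On the cycle $1-2-3-4-1$ the restrictions are $X_1\perp X_3\mid X_2,X_4$ and $X_2\perp X_4\mid X_1,X_3$. We call the states $y$ of $X_2$ *rows*, the states $z$ of $X_4$ *columns*, and the pairs $e=(y,z)$ *entries*. With $i$ and $j$ denoting states of $X_1$ and $X_3$, any table
$$F(i,j,e)=\Phi_i(e)\,\Psi_j(e) \tag{3}$$
satisfies the first restriction. It satisfies the second if every entrywise product $\Phi_i\Psi_j$ has rank at most one.

Most of our matrices $\Psi_j$ are indicators of $2\times2$ rectangles, which are of two kinds. *Gates* force a rapidly decreasing sequence of entries of $\Phi_i$ to remain positive. *Probes* turn the positivity of the last of these into a contradiction.

**Rows, columns and rectangles.** Let $p\ge10^5$ be a prime, $W=\mathbb F_p^7$ and $K=\mathbb F_{p^8}$. Identify the additive group of $K$ with $\mathbb F_p\times W$. Rows $y=(m,s,v)$ and columns $z=(b,t,w)$ range over $K\times K\times W$. The *label* of an entry is
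$$c(y,z)=mb+s+t\in\mathbb F_p\times W.$$
Its two components are called the *type* and the *position*. There are $H=p^{45}$ entries of each type. Let $\Pi$ be the set of entries of types $0,1,2,3,4$.

An ordered pair of rows $y,y'$ together with an ordered pair of columns $z,z'$ is a gate or a probe if, for some $u\in W$, its matrix of labels is
$$\text{gate: }\begin{pmatrix}(0,u+v'+w')&(0,u)\\(0,u)&(1,u)\end{pmatrix},\qquad
\text{probe: }\begin{pmatrix}(0,u)&(2,u)\\(3,u)&(4,u)\end{pmatrix}.$$
Primes refer to the coordinates of $y'$ and $z'$. The corner $(y,z)$ is the *apex*.

**Lemma 1.** *Fix one of the four corner places of a gate, or of a probe, and an entry of the type required there. The rectangles having this entry in that place are parameterized by the $W$-coordinates of the other row and column, together with the first coordinate of the other row, which must differ from that of the given row. The first coordinate of the other column may be used instead. In particular, there are $D=|W|^2(|K|-1)$ such rectangles.*

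*Proof.* The given entry and the $W$-coordinates determine all four required labels. We have
$$c(y,z)-c(y,z')-c(y',z)+c(y',z')=(m-m')(b-b'). \tag{4}$$
The left side must be $(1,v'+w')$ for a gate and $(-1,0)$ for a probe. It is non-zero, so the non-zero differences $m-m'$ and $b-b'$ determine each other. The labels of the two corners adjacent to the given entry then determine the remaining coordinates, and (4) ensures that the fourth label is correct. ∎

There are thus $HD$ gates and $HD$ probes, and each entry lies in at most $4D$ of them. Each gate or probe $j$ is a state of $X_3$, and $\Psi_j$ is the indicator of its four corners.

**The matrices $\Phi_i$.** Let $\mathcal I$ consist of the triples $i=(\lambda,o,h)$, where $\lambda:W\to\mathbb F_p$ is a non-zero linear map and $o,h\in\mathbb F_p$. For a given $i$, a row is *visible* if $\lambda(v)=o$, and a column is visible if $\lambda(w)=1-o$. An entry or rectangle is visible if all its rows and columns are.

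The *level* of an entry with position $u$ is $\lambda(u)+h$, represented in $\{0,\dots,L\}$ with $L=p-1$. All corners of a probe have the same level. In a visible gate $\lambda(v'+w')=1$, so the apex is one level above the other corners, modulo $p$.

Put $\alpha_\ell=2^{-(3/2)^\ell}$ for $0\le\ell\le L$, and $\alpha_{L+1}=\alpha_0$. Choose $\sigma_i:\{v:\lambda(v)=o\}\to\{0,1\}$ taking each value on at least a third of its domain. At a visible entry of level $\ell$, define $\Phi_i$ as follows.

| Type | $0$ | $1$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|
| $\Phi_i$ | $\alpha_\ell$ | $\alpha_\ell^2/\alpha_{\ell+1}$ | $0$ | $\mathbf 1[\ell=L]$ | $\mathbf 1[\ell=L]\,\sigma_i(v)$ |

At all other entries $\Phi_i$ is zero.

An entry is visible exactly when $\lambda(v+w)=1$ and $o=\lambda(v)$. It is therefore visible at any prescribed level for at most $E=p^6$ indices $i$. The values in the first two columns are at most $\alpha_\ell^{1/2}\le2^{-\ell/2}$, and so $\sum_{i\in\mathcal I}\Phi_i(e)\le4E$ for every $e$.

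Finally, give each of $X_1$ and $X_3$ an additional state $e$ for every $e\in\Pi$, with $\Phi_e=E\,\mathbf 1_{\{e\}}$ and $\Psi_e=D\,\mathbf 1_{\{e\}}$. The table (3) then satisfies
$$5HDE\le\|F\|_1\le125\,HDE. \tag{5}$$
Let $P_p=F/\|F\|_1$. Each variable has at most $p^{68}$ states.

**Lemma 2.** *The defect of $P_p$ is at most $\alpha_L^{1/2}$.*

*Proof.* Only $I(X_2;X_4\mid X_1,X_3)$ can be non-zero. If $i$ or $j$ is an additional state, or if $j$ is not visible for $i$, then $\Phi_i\Psi_j$ is supported on a single row or column. For a visible gate its determinant is $\alpha_{\ell+1}(\alpha_\ell^2/\alpha_{\ell+1})-\alpha_\ell^2=0$. For a visible probe below level $L$ its second row is zero. The only matrices of rank two therefore come from probes at level $L$, and equal
$$\begin{pmatrix}\alpha&0\\1&1\end{pmatrix},\qquad\alpha=\alpha_L.$$
There are at most $HDE$ of them. The mass of such a matrix times the entropy of its row variable is at most $\alpha\log(3/\alpha)+\alpha$. By (5), the conditional mutual information is at most $(\alpha/5)(1+\log(3/\alpha))\le\sqrt\alpha$. ∎

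### 4.1 Distance from the Markov tables

Two sampling properties are needed, both proved in Appendix A. The first shows that damage to the rectangles cannot be concentrated on one level for most $i$.

**Lemma 3.** *Let $f:W^4\to[0,1]$ have mean $\bar f$. For $\tau\in\mathbb F_p^4$, let $f_\lambda(\tau)$ be its mean over the tuples with $(\lambda(u_1),\dots,\lambda(u_4))=\tau$. If $\lambda$ is a uniformly random non-zero linear map, then*
$$\mathbb E\max_\tau f_\lambda(\tau)\le\bar f+1/p.$$

For a fixed $i$, call a visible entry of type $0$ and level $\ell$ an *$\ell$-entry*. These make up exactly a fraction $p^{-2}$ of the visible entries of each visible row or column.

**Lemma 4.** *Fix $i$ and a set $U$ containing at most $1/20$ of the visible columns. The fraction of visible rows having, for some $\ell$, more than $1/10$ of their $\ell$-entries in $U$ is at most $400p^{-5}$. The same holds with rows and columns exchanged.*

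**Theorem 3.** *Every Markov table $R$ on the four-cycle satisfies $\|R-P_p\|_1>8\cdot10^{-9}$.*

*Proof.* Let $\gamma=10^{-6}$. By rescaling and (5), it suffices to derive a contradiction from the existence of a Markov table with $\|R-F\|_1\le\gamma HDE$.

*Step 1: sound rectangles.* For $i\in\mathcal I$, a rectangle $j$ and $e\in\Pi$, use the additional states to define
$$\phi_i(e)=\frac{R(i,e,e)}{D},\qquad\psi_j(e)=\frac{R(e,j,e)}{E},\qquad g(e)=\frac{R(e,e,e)}{DE}.$$
Our assumption gives
$$\sum_{i,e}|\phi_i(e)-\Phi_i(e)|\le\gamma HE,\qquad\sum_{j,e}|\psi_j(e)-\Psi_j(e)|\le\gamma HD,\qquad\sum_e|g(e)-1|\le\gamma H. \tag{6}$$
Call $j$ *sound* if both $\psi_j$ and $g$ lie in $[0.9,1.1]$ at all four of its corners. By (6), at most $10\gamma HD+10\gamma H\cdot4D=50\gamma HD$ rectangles are unsound.

The first independence restriction gives $R(i,j,e)g(e)=\phi_i(e)\psi_j(e)$. The second says that $R(i,j,\cdot)$ has rank at most one. Since $(11/9)^4<2.3$, every sound rectangle satisfies, for every $i\in\mathcal I$,
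$$2.3^{-1}\,\phi_i(y,z')\phi_i(y',z)\le\phi_i(y,z)\phi_i(y',z')\le2.3\,\phi_i(y,z')\phi_i(y',z). \tag{7}$$

*Step 2: choice of $i$.* Call an entry *inaccurate* for $i$ if $|\phi_i(e)-\Phi_i(e)|>0.1$. Consider the following six quantities, which depend on $i$.

* $q_1$ is the average over visible rows of the maximum over $\ell$ of the following fraction: among the visible gates whose apex is an $\ell$-entry of the row, the fraction that are unsound.
* $q_2$ is the corresponding quantity for columns.
* $q_3$ is the fraction of visible probes of level $L$ that are unsound.
* $q_4,q_5,q_6$ are the fractions of inaccurate entries among the visible entries whose type and level are $(0,0)$, $(3,L)$ and $(4,L)$, respectively.

Choose $i$ uniformly from $\mathcal I$. If a row is then chosen uniformly among the visible rows, it is uniform among all rows and independent of $\lambda$.

Fix this row. Map each gate with its apex in the row to the tuple in $W^4$ consisting of the apex position and $w,v',w'$. By Lemma 1, all fibers of this map have the same size. Visibility and level prescribe exactly the values of $\lambda$ on these four vectors. Apply Lemma 3 to the fraction of unsound gates in each fiber, and then average over the row. This gives $\mathbb Eq_1\le50\gamma+1/p$. The same argument bounds $\mathbb Eq_2$ and $\mathbb Eq_3$.

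For each $i$ there are $H/p^3$ visible entries of a given type and level. The total over $\mathcal I$ is $(p^7-1)H/p\ge HE/2$. Hence (6) bounds each of $\mathbb Eq_4,\mathbb Eq_5,\mathbb Eq_6$ by $20\gamma$. We can therefore fix an $i$ with
$$q_1+\dots+q_6\le210\gamma+3/p<\theta:=3\cdot10^{-4}.$$
From now on, all rows, columns, entries and rectangles are visible for this $i$.

*Step 3: positivity reaches level $L$.* Call a $0$-entry *weak* if it is inaccurate. For $\ell\ge1$, call an $\ell$-entry weak if more than $1/4$ of the gates with that apex are unsound. A row or column is weak if, for some $\ell$, more than $1/10$ of its $\ell$-entries are weak. By Markov's inequality, the fraction of weak rows is at most $40q_1+10q_4\le50\theta$, and likewise for columns.

Remove the weak rows and columns. Then repeatedly remove one row or column that has, for some $\ell$, more than $1/10$ of its $\ell$-entries in columns or rows already removed. Both removed fractions remain at most
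$$50\theta+400p^{-5}<1/50.$$
Indeed, suppose this holds before a row is removed. Every non-weak row removed so far, including the new one, has the property in Lemma 4 with respect to the current set of removed columns. The bound therefore persists. The removal of a column is symmetric.

We claim that $\phi_i$ is positive at every non-weak $\ell$-entry whose row and column both remain. For $\ell=0$ its value is at least $\alpha_0-0.1>0$. Suppose the claim holds for some $\ell<L$. In each remaining row or column, $\phi_i$ then vanishes at no more than $1/5$ of the $\ell$-entries.

Take a non-weak $(\ell+1)$-entry $(y,z)$ whose row and column remain, and choose a uniformly random gate with this apex. By Lemma 1, the parameters $b'\ne b$, $v'$ and $w'$ are independent and uniform over their allowed values. Given $b'$ and $w'$, varying $v'$ makes $u$ uniform over the positions of level $\ell$. Hence $(y,z')$ is uniform among the $\ell$-entries of row $y$ with $b'\ne b$, and
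$$\Pr\{\phi_i(y,z')=0\}\le\frac15\cdot\frac{|K|}{|K|-1}\le\frac14.$$
Conditioning instead on $m'$ and $v'$, and varying $w'$, gives the same bound for $(y',z)$. The gate is unsound with probability at most $1/4$. Some sound gate therefore has $\phi_i(y,z')\phi_i(y',z)>0$, and (7) yields $\phi_i(y,z)>0$. This proves the claim.

At most a fraction $4\theta$ of the $L$-entries are weak. Consequently, $\phi_i$ vanishes at no more than a fraction $2/50+4\theta$ of them.

*Step 4: two incompatible probes.* Choose an $L$-entry $(y,z)$ and the probe parameters $m'$ and $w'$ uniformly. These determine $z'$ and $s'$, whatever the value of $v'$. For $r=0,1$, complete a probe by choosing $v'$ uniformly subject to $\sigma_i(v')=r$, and let $y_r$ be its second row.

Each of these probes has density at most $3$ relative to a uniformly random probe of level $L$. By Lemma 1, each corner of a uniformly random probe is uniform among the entries of its type and level. Thus each of our two probes has probability at most $3(q_3+q_5+q_6)\le3\theta$ of being unsound or having an inaccurate entry in its second row.

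Since $2/50+10\theta<1$, there is an outcome in which neither probe has such a fault and $\phi_i(y,z)>0$. The second rows of $\Phi_i$ are $(1,1)$ at $y_1$ and $(1,0)$ at $y_0$. Applying (7) to the two probes gives
$$0.35<\frac{0.9}{2.3\cdot1.1}\le\frac{\phi_i(y,z')}{\phi_i(y,z)}\le\frac{2.3\cdot0.1}{0.9}<0.26,$$
a contradiction. ∎

Theorem 3 remains valid if states of probability zero are added, because restricting a Markov table to the original states preserves (1).

## 5 General non-chordal graphs

Two sets of nodes *touch* if they intersect or are joined by an edge. On the four-cycle, the pairs $X_1,X_3$ and $X_2,X_4$ are called *opposite*.

**Lemma 5.** *Let $P$ be a distribution on the four-cycle $C_4$, with each variable written as a tuple of letters. Assign to each letter a non-empty connected set of nodes of $G$, such that two sets touch exactly when their letters do not belong to opposite variables. Let each node record the letters whose sets contain it, and let $P'$ be the resulting distribution, with unused states allowed. Then $\eta_G(P')\le\eta_{C_4}(P)$. Moreover, for every Markov table $Q$ on $G$ there is a Markov table $R$ on $C_4$ with $\|R-P\|_1\le\|Q-P'\|_1$.*

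*Proof.* Consider a separation $(A,S,B)$ of $G$. Conditioning on $S$ reveals the letters whose sets meet $S$. Every other letter has its set wholly in $A$ or wholly in $B$. If one side has no unrevealed letter, the conditional mutual information is zero. Otherwise the unrevealed letters on the two sides do not touch, and so belong to opposite variables, say $X_1$ and $X_3$. All letters of $X_2$ and $X_4$ are then revealed. The chain rule bounds the conditional mutual information by $I(X_1;X_3\mid X_2,X_4)$.

For the second assertion, let $R(x_1,x_2,x_3,x_4)$ be the value of $Q$ at the cell encoding these four values. The encoding is injective, which gives the norm inequality. The nodes recording letters of $X_1$ and those recording letters of $X_3$ form the two sides of a separation. For fixed $x_2,x_4$, the separator is constant, and the two sides depend only on $x_1$ and $x_3$, respectively. Equation (1) for $Q$ thus gives the first restriction for $R$. The second is symmetric. ∎

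We can now prove the main result. Set $\delta_0=10^{-9}$.

**Theorem 4.** *There is an absolute constant $k_0$ such that, for every non-chordal graph $G$ and every $k\ge k_0$, some strictly positive distribution $P$ with $k$ states per variable satisfies*
$$\eta_G(P)\le\exp\big(-\exp(k^{1/70})\big),\qquad\delta_G(P)\ge\delta_0.$$
*A graph is therefore stable if and only if it is chordal. For a non-chordal graph and fixed $0<\delta\le\delta_0$,*
$$k^{1/70}\le\log\log\frac1{t_G(k,\delta)}\le O(k^d).$$

*Proof.* By Bertrand's postulate, choose a prime $p$ with $k^{1/68}/2\le p\le k^{1/68}$. Divide a chordless cycle of length at least four into four consecutive non-empty paths, and assign one variable of $P_p$ to each path. Lemmas 2 and 5 and Theorem 3 give a distribution with distance greater than $4\delta_0$ and defect at most $2^{-(3/2)^{p-1}/2}$. For large $k$, this defect is strictly below the stated bound.

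Defect and distance are continuous on the probability simplex. Mixing in a sufficiently small amount of the uniform distribution therefore makes $P$ strictly positive. The remaining assertions follow from Theorems 1 and 2. ∎

Large state spaces can be exchanged for a large number of variables.

**Theorem 5.** *There is an absolute constant $a>0$ for which the following hold.*

*(i) For all large $d$, there are a graph on $d$ binary variables and a distribution with distance at least $\delta_0$ and defect at most $\exp(-\exp(\exp(ad)))$.*

*(ii) For all large $M$, there is a distribution on the $M\times M$ square lattice, with four states per site, whose defect is at most $\exp(-\exp(\exp(aM)))$. It has distance at least $\delta_0$ even from the larger Markov model in which all sites at lattice distance at most $M/2$ are adjacent.*

*Proof.* Take the four-cycle distribution with $k=2^r$ and write each variable as $r$ bits.

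For (i), let $r=\lfloor d/4\rfloor$. Replace each node of the cycle by a clique of $r$ nodes, one for each bit, and join consecutive cliques completely. Leave any other nodes isolated, and apply Lemma 5.

For (ii), let $r=\lfloor M/5\rfloor$. Assign bit $n$ of $X_1$ to lattice row $n$, together with the part of lattice column $2r+n$ in rows $1,\dots,r$. Assign bit $n$ of $X_3$ to row $4r+n$, together with the part of column $2r+n$ in rows $4r+1,\dots,5r$. Use the transposed sets for $X_2$ and $X_4$.

These sets are connected, and each site records at most two bits. Sets belonging to opposite variables are at distance greater than $3r\ge M/2$, and all other pairs of sets intersect. Lemma 5 applies both to the lattice and to the larger graph. ∎

Theorem 2 with $N=2^d$ shows that the bound in (i) is optimal up to the value of $a$.

## 6 Consequences for testing and estimation

Fix a non-chordal graph, let $P$ be the distribution of Theorem 4, and write $\eta=\eta_G(P)$.

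Consider first any level-$\beta$ test, based on $n$ observations, of the conditional independence given by one separation. The distribution $TP$ satisfies its null hypothesis, and $D_{KL}(P^{\otimes n}\|(TP)^{\otimes n})\le n\eta$. The test consequently rejects under $P$ with probability at most
$$\beta+\sqrt{n\eta/2}.$$
Suppose a procedure rejects the graph only when one of these tests rejects. To exceed the sum of their levels by a fixed margin, it needs $\Omega(\exp(\exp(k^{1/70})))$ observations.

In contrast, one may reject the graph when the empirical distribution $\hat P$ has $\delta_G(\hat P)\ge\delta_0/2$. The expected total variation error of $\hat P$ is at most $\frac12\sqrt{k^d/n}$. This test therefore distinguishes Markov distributions from all distributions at distance $\delta_0$, with both error probabilities at most $\sqrt{k^d/n}/\delta_0$. Hence $O(k^d)$ observations suffice.

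Consider next the cyclical algorithm for maximum likelihood estimation, which imposes the restrictions one after another (Rudas, 1998), possibly one context at a time (Nyman et al., 2014). Each step replaces some of the matrices in (1) by $rc^{\mathsf T}/s$, where $r$, $c$ and $s$ are the row sums, column sums and total of the matrix. For two matrices,
$$\|rc^{\mathsf T}/s-r'c'^{\mathsf T}/s'\|_1\le\|r-r'\|_1+\|c-c'\|_1+|s-s'|,$$
so each step is $3$-Lipschitz in $\ell_1$. By (2), the iterates started at $P$ satisfy
$$\|P^{(t)}-P\|_1\le3\|P^{(t-1)}-P\|_1+\sqrt{2\eta},$$
and hence $\|P^{(t)}-P\|_1\le3^t\sqrt\eta$. For large $k$, at least $\frac13\exp(k^{1/70})$ steps are needed to come within $\delta_0/2$ of the model, whatever the order of the restrictions. A rule that stops when a full cycle changes the table by less than a fixed threshold stops after the first cycle, still far from every Markov distribution.

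## 7 Discussion

Chordality is usually assumed because it simplifies computation. We have shown that it is also exactly the condition under which approximate conditional independence certifies approximate membership in an undirected graphical model, uniformly over state spaces. Strict positivity does not remove the obstruction, and neither does allowing the approximating distribution to have zeros or to fail to factorize.

The result concerns the worst case. Our distributions contain extremely small probabilities, and we have not optimized $\delta_0$ or the exponent $1/70$. It remains open whether the distance in Theorem 4 can be taken close to one, and which power of $k$ is correct for a given graph.

## Appendix A

*Proof of Lemma 3.* Index the Fourier coefficients of $f$ by quadruples of linear maps on $W$. A character has mean zero on each set $\{(\lambda(u_1),\dots,\lambda(u_4))=\tau\}$ unless its index has the form $\xi\otimes\lambda=(\xi_1\lambda,\dots,\xi_4\lambda)$ with $\xi\in\mathbb F_p^4$. Therefore
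$$\max_\tau|f_\lambda(\tau)-\bar f|\le\sum_{\xi\ne0}|\hat f(\xi\otimes\lambda)|\le p^2\Big(\sum_{\xi\ne0}|\hat f(\xi\otimes\lambda)|^2\Big)^{1/2}.$$
A non-zero index has at most $p-1$ representations $\xi\otimes\lambda$. By Parseval's identity, the expectation of the last sum is at most $(p-1)/(p^7-1)\le p^{-6}$. Jensen's inequality gives the bound $1/p$. ∎

*Proof of Lemma 4.* Let $C$ be the number of visible columns. Fix $\ell$ and choose a visible row uniformly, so that $m$ and $s$ are independent and uniform in $K$. Each column gives an $\ell$-entry with probability $p^{-2}$. These events are independent for two columns with different values of $b$.

The number of $\ell$-entries in $U$ thus has mean at most $C/(20p^2)$ and variance at most $C^2/(|K|p^2)$. By Chebyshev's inequality, it exceeds $C/(10p^2)$ with probability at most $400p^2/|K|=400p^{-6}$. A union bound over the $p$ levels proves the assertion. The argument for columns is identical. ∎
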